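# Multi-Sweep Asynchronous SOR for Sectorial Linear Complementarity Problems: Exponentially Rare Synchronization Is Sufficient and, in the Worst Case, Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-sweep asynchronous successive overrelaxation (SOR) algorithm on $p$ shared-memory processors which take components sweep by sweep, read without locks, and are synchronized after at most $k$ sweeps. Consider the solvable linear complementarity problems whose matrix $M$ is symmetric positive semidefinite with unit diagonal and $\|\,|M|\,\|\le 3$. For $k\ge p\ge2$, the threshold below which every relaxation factor makes all runs converge on all these problems is shown to be of **exact order** $1/\big(p\sqrt{\log(2k/p)}\big)$. Bounded-delay theory gives only order $1/k$. For the positive definite problems in this class the same law holds with **no synchronization**, a bound on the condition number replacing $k/p$. The convergence results extend to nonsymmetric positive semidefinite matrices that satisfy a sector condition, with constants depending on $\|\,|M|\,\|$ and the sector constant.

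**Key Words:** Linear complementarity, asynchronous algorithm, SOR, synchronization, unbounded delay

**Abbreviated Title:** Synchronization in Multi-Sweep SOR

## 1. Introduction

This paper deals with the linear complementarity problem

$$Mx+q\ge0,\quad x\ge0,\quad x(Mx+q)=0 \tag{1.1}$$

where $M\in R^{n\times n}$ and $q\in R^n$, and with its solution by the dynamic asynchronous SOR algorithm of De Leone and Mangasarian [5]. In that algorithm a free processor takes the next component of the current sweep, and the processors wait for one another only after $k$ sweeps. For symmetric $M$ the analysis in [5] covers $k=1$, although larger $k$ performed better. De Leone, Mangasarian and Shiau [6] proved convergence for every finite $k$ when $M$ is an H-matrix with positive diagonal, and they observed convergence on problems that are not diagonally dominant. We ask how many sweeps can safely be made between synchronizations when dominance is replaced by positive semidefiniteness.

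The available answers are restrictive. For linear equations under unrestricted schedules, Chazan and Miranker [4] showed that the H-matrix condition is necessary. The bounded-delay theory of Bertsekas and Tsitsiklis [2], Tseng [16], and Sun, Hannah and Yin [15] does without dominance, but it certifies only relaxation factors $\omega$ that decrease like $1/k$ or faster. For randomly chosen components, the conditions in [1, 3, 10] also involve a power of the delay.

For asynchronous gradient methods, counting the computations in progress has reduced or removed the dependence on the largest delay [7, 9, 13]. Those results concern unconstrained problems in which a whole gradient is evaluated at an actual past iterate. A processor in [5, 6] reads the components at different times, so the vector it uses need never have been in memory. We find that a dependence on the delay then remains, and we determine its order.

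In Section 2 we prove convergence (Theorem 2.6) for solvable problems whose matrix satisfies the sector condition (2.3). This class contains all symmetric positive semidefinite matrices and all positive definite matrices, symmetric or not. When $\|\,|M|\,\|$ and the sector constant are bounded and $p\omega$ is small, $p$ processors may make

$$k=p\exp\big(c/(p\omega)^2\big)$$

sweeps between synchronizations. Here $c>0$ does not depend on the dimension or the conditioning. If $M$ is positive definite, a small enough $\omega$ makes synchronization unnecessary.

In Section 3 we show that only the constant $c$ can be improved (Theorem 3.3 and Corollary 3.4). In particular, for every $\omega\in(0,1]$, two processors can fail on a symmetric positive definite problem with unit diagonal and $\|\,|M|\,\|\le3$.

We borrow the counting of unfinished tasks from [9, 13], and the use of an auxiliary sequence of iterates from [12]. Gupta, Balakrishnan and Ramdas [8] showed that the worst-case length of a gradient path for an unconstrained quadratic grows like the square root of the logarithm of the condition number. Our convergence proof rests on a related estimate for projected, nonsymmetric and perturbed paths. Our example uses geometrically spaced eigenvalues, as theirs does.

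The notation is as follows. We write $xy$ for the scalar product, $\|\cdot\|$ for the 2-norm of a vector or matrix, and $M_j$ for row $j$ of $M$. The positive part $x_+$, the absolute values $|x|$ and $|M|$, minima and inequalities are taken componentwise. The distance from $x$ to the solution set of (1.1) is $\operatorname{dist}(x)$. Logarithms are natural.

## 2. Convergence of the Multi-Sweep Asynchronous Algorithm

We state the algorithm in terms of tasks, in order to retain the sweep-by-sweep assignment of [5, 6].

**2.1 Dynamic Asynchronous SOR Algorithm** A shared vector $x$ initially equals $x^0\ge0$. Each sweep $i=0,1,\dots$ consists of $n$ tasks, one for each index $j$. The tasks of sweep $i$ are started, in any order, before those of sweep $i+1$, and a sweep *begins* when its first task starts. A task with index $j$ reads a vector $y$, where each $y_l$ is the value of $x_l$ at some instant during the task. It ends with the indivisible write

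$$x_j\leftarrow\big(x_j-\omega(M_jy+q_j)\big)_+ \tag{2.1}$$

Simultaneous events are put in some order. There is no locking, so an index is handed out again even if an earlier task with that index is unfinished. We shall use the following conditions on a run:

$$\text{When sweep } i \text{ begins, at most } p-1 \text{ tasks of sweeps } 0,\dots,i-2 \text{ are unfinished.} \tag{2.2a}$$

$$\text{Every task of sweep } i \text{ ends before sweep } i+k \text{ begins.} \tag{2.2b}$$

Every run on $p$ processors satisfies (2.2a), whatever their speeds. So does a run on any number of processors, if at most $p-1$ of them are ever a full sweep behind at once. Synchronization after at most $k$ sweeps implies (2.2b). The positive diagonal scaling $E$ of [6] is covered by the substitution $x=E^{1/2}\tilde x$, which replaces $M$ by $E^{1/2}ME^{1/2}$.

We call $M$ *sectorial*, with constant $\kappa\ge1$, if

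$$xMx\ge0,\qquad |xMy|\le\kappa\,(xMx)^{1/2}(yMy)^{1/2}\qquad\forall x,y \tag{2.3}$$

A symmetric positive semidefinite matrix has $\kappa=1$. A finite $\kappa$ exists whenever $M$ is positive semidefinite and $xMx=0$ implies $Mx=0$. Indeed, $M$ and $M^T$ then both vanish on the null space of $M+M^T$.

For the rest of this section, (1.1) is solvable, (2.3) holds, $\Lambda>0$ is an upper bound for $\|\,|M|\,\|$, and

$$h:=p\omega,\qquad h\kappa^2\Lambda\le1$$

Define

$$G(x):=\big(x-h(Mx+q)\big)_+,\qquad r(x):=x-G(x)=\min\{x,\ h(Mx+q)\}$$

The zeros of $r$ are the solutions of (1.1). Maximizing over unit vectors $x$ in (2.3) gives $\|My\|^2\le\kappa^2\Lambda\,yMy$. Hence

$$h\|My\|^2\le yMy,\qquad \|y-hMy\|^2\le\|y\|^2-h\,yMy \tag{2.4}$$

Thus $G$ is nonexpansive and $r$ has Lipschitz constant 2. We need one known result.

**2.2 Theorem** (Robinson [14]; see also Luo and Tseng [11]). There are constants $c_1\ge1$ and $c_2>0$, depending on $M$, $q$ and $h$, such that $\operatorname{dist}(x)\le c_1\|r(x)\|$ whenever $\|r(x)\|\le c_2$.

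A nonsymmetric problem supplies no objective function to decrease. Instead we measure the path that the synchronous iteration would still have to travel. For $0<\alpha\le1$ put

$$\beta:=1+\alpha,\qquad \Psi_N(x):=\sum_{t=0}^{N-1}\|r(G^t(x))\|^\beta$$

where $G^t$ is the $t$-fold composition of $G$. We prove three lemmas.

**2.3 Lemma** For all $x,x'\ge0$ and all $N$,

$$|\Psi_N(x')-\Psi_N(x)|\le\frac{2\sqrt3\,\kappa}{\sqrt\alpha}\ \max_{z\in[x,x']}\|r(z)\|^\alpha\ \|x'-x\|$$

**Proof** Since $G$ is piecewise affine, $\Psi_N$ is locally Lipschitz and has one-sided directional derivatives. It suffices to bound its derivative at a point $z\ge0$ in a direction $\xi^0$. Let $v^t:=G^t(z)-G^{t+1}(z)$, and let $\xi^t$ be the derivative of $G^t$ at $z$ in the direction $\xi^0$. Then

$$\xi^{t+1}=(I-hM)\xi^t-w^t$$

where $w^t$ agrees with $(I-hM)\xi^t$ on a set $J_t$ of indices at which $G^{t+1}(z)$ vanishes, and is zero elsewhere. By (2.4),

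$$a_t^2:=h\,\xi^tM\xi^t+\|w^t\|^2\le\|\xi^t\|^2-\|\xi^{t+1}\|^2 \tag{2.5}$$

The plus function satisfies $\|a_+-b_+\|^2+\|(a-b)-(a_+-b_+)\|^2\le\|a-b\|^2$. With $\zeta^t:=(I-hM)v^t-v^{t+1}$, this and (2.4) give

$$b_t^2:=h\,v^tMv^t+\|\zeta^t\|^2\le\|v^t\|^2-\|v^{t+1}\|^2 \tag{2.6}$$

For $j\in J_t$ we have $v_j^t\ge0\ge v_j^{t+1}$. So the part of $v^t$ on $J_t$ has norm at most

$$\|v^t-v^{t+1}\|\le h\|Mv^t\|+\|\zeta^t\|\le\sqrt2\,b_t$$

The derivative of $v^t$ is $\xi^t-\xi^{t+1}=hM\xi^t+w^t$. By (2.3),

$$|v^t(\xi^t-\xi^{t+1})|\le\kappa\,b_t(h\,\xi^tM\xi^t)^{1/2}+\sqrt2\,b_t\|w^t\|\le\sqrt3\,\kappa\,a_tb_t$$

Terms with $v^t=0$ contribute nothing to the derivative of $\Psi_N$, because $\beta>1$. Summing over the other terms, we bound the absolute value of that derivative by

$$\sqrt3\,\kappa\beta\sum_t\|v^t\|^{\alpha-1}a_tb_t\le2\sqrt3\,\kappa\Big(\sum_ta_t^2\Big)^{1/2}\Big(\sum_t\|v^t\|^{2\alpha-2}b_t^2\Big)^{1/2}$$

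By (2.5) the first sum on the right is at most $\|\xi^0\|^2$. By (2.6), and since $\alpha\le1$, the second is at most

$$\sum_t\int_{\|v^{t+1}\|^2}^{\|v^t\|^2}s^{\alpha-1}\,ds\le\frac{\|r(z)\|^{2\alpha}}{\alpha}\qquad\blacksquare$$

**2.4 Lemma** Let $z^0,\dots,z^K\ge0$ satisfy $\|z^{s+1}-G(z^s)\|\le\varepsilon_s$, and let $\Theta:=5\kappa/\sqrt\alpha$. Then

$$\Big(\sum_{s=0}^K\|r(z^s)\|^\beta\Big)^{1/\beta}\le\Theta\Big(\operatorname{dist}(z^0)+\Big(\sum_{s=0}^{K-1}\varepsilon_s^\beta\Big)^{1/\beta}\Big)$$

**Proof** Let $z^{-1}$ be a solution nearest to $z^0$, and let $\varepsilon_{-1}:=\operatorname{dist}(z^0)$. Put $\rho_s:=\|r(z^s)\|$ and $F_s:=\Psi_{K-s}(G(z^s))$, so that $F_{-1}=F_K=0$. Lemma 2.3, applied to $G(z^{s-1})$ and $z^s$, gives

$$\rho_s^\beta+F_s=\Psi_{K-s+1}(z^s)\le F_{s-1}+\frac{2\sqrt3\,\kappa}{\sqrt\alpha}(\rho_s+2\varepsilon_{s-1})^\alpha\varepsilon_{s-1}$$

Let $X$ and $U$ be the $\beta$-norms of $(\rho_0,\dots,\rho_K)$ and $(\varepsilon_{-1},\dots,\varepsilon_{K-1})$. Summation and Hölder's inequality yield

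$$X^\beta\le2\sqrt3\,\kappa\,\alpha^{-1/2}(X+2U)^\alpha U$$

If $X>5U$, then $X+2U<1.4X$, and $X\le\Theta U$ follows from $2.8\sqrt3<5$. Otherwise $X\le5U\le\Theta U$. ∎

We next extract a perturbed synchronous sequence from a run. The writes to $x_j$ numbered $sp+1,\dots,(s+1)p$ in order of occurrence, for all $j$, form *round* $s$. Let $z_j^s$ be the value of $x_j$ after its first $sp$ writes. Let $d_j^s$ be the difference between the largest and smallest of the $p+1$ successive values of $x_j$ from $z_j^s$ to $z_j^{s+1}$. Define

$$e_j^s:=\omega\sum|M_j(y-z^s)|,\qquad\varepsilon_s:=\|e^s\|,\qquad\sigma_s:=\|r(z^s)\|+2\varepsilon_s$$

where the sum is over the vectors $y$ used in the $p$ writes to $x_j$ in round $s$. For $s<0$ put $d^s=0$ and $\sigma_s=0$.

By *stage* $s$ we mean the time between the beginnings of sweeps $sp$ and $(s+1)p$. Let $x^s$ be the content of memory when this stage begins. Under (2.2a), at most $p$ tasks with a given index are then unfinished. Hence

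$$\text{when stage } s \text{ begins, each } x_j \text{ has had between } (s-1)p \text{ and } sp \text{ writes.} \tag{2.7}$$

It follows that $|x^s-z^s|\le d^{s-1}$, and that $|x-z^s|\le d^{s-1}+d^s$ throughout stage $s$.

**2.5 Lemma** Let (2.2a) hold. Then

$$\|z^{s+1}-G(z^s)\|\le\varepsilon_s,\qquad\|d^s\|\le\sigma_s,\qquad\varepsilon_s\le h\Lambda\sum_{i\le s+1}\theta_{si}\,\sigma_i \tag{2.8}$$

where $0\le\theta_{si}\le1$ and $\sum_s\theta_{si}\le5$. If (2.2b) also holds, then $\theta_{si}=0$ for $i<s-2-k/p$.

**Proof** If the writes of round $s$ all used $y=z^s$, the successive values of $x_j$ would be

$$\big(z_j^s-i\omega(M_jz^s+q_j)\big)_+,\qquad i=0,\dots,p$$

These move monotonically from $z_j^s$ to $G(z^s)_j$. The true values differ from them by at most $e_j^s$, since the plus function is nonexpansive. This proves the first two inequalities.

By (2.7), a task of round $s$ ends in stage $s$ or $s+1$. If it started in stage $a$, then the values it read belong to rounds $a-1,\dots,s+1$. Thus

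$$|y-z^s|\le\sum_{i=s-2}^{s+1}d^i+\sum_{i=a-1}^{s-3}d^i$$

Over all tasks of round $s$, the first sum contributes at most $h|M|\sum_{i=s-2}^{s+1}d^i$ to the vector $e^s$. A term $d^i$ in the second sum of one task contributes at most $\omega\Lambda\|d^i\|$ to $\|e^s\|$. So (2.8) holds with $\theta_{si}=1$ for $s-2\le i\le s+1$, and

$$\theta_{si}:=\frac1p\,\#\{\text{tasks of round } s \text{ started in stage } i+1 \text{ or earlier}\},\qquad i\le s-3$$

Fix $i$. All the tasks counted here, for all $s\ge i+3$, belong to sweeps numbered at most $(i+2)p-1$ and are unfinished when sweep $(i+3)p$ begins. By (2.2a) there are at most $p-1$ of them. This gives both bounds on $\theta_{si}$.

A task counted in $\theta_{si}$ is also unfinished when sweep $sp$ begins. Under (2.2b) this requires $sp<(i+2)p+k$. ∎

We can now prove the convergence theorem.

**2.6 Convergence Theorem** Let (1.1) be solvable, let $M$ be sectorial with constant $\kappa$, and let $\Lambda>0$ satisfy $\|\,|M|\,\|\le\Lambda$. Let a run of Algorithm 2.1 satisfy (2.2a), and assume one of the following:

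(a) Condition (2.2b) holds. In this case let $L:=4+k/p$.

(b) For some $\mu>0$, $xMx\ge\mu\|x\|^2$ for all $x$. In this case let $L:=4+3/(p\omega\mu)$.

Suppose that $\omega>0$ and

$$p\,\omega\,\Lambda\,\kappa\,\max\big\{\kappa,\ 400\sqrt{\log L}\big\}\le1 \tag{2.9}$$

Then

(i) The shared vector converges to a solution of (1.1). In case (a) the convergence is R-linear in the number of sweeps.

(ii) For every positive integer $S$ in case (b), and every positive integer $S\le L$ in case (a),

$$\frac1S\sum_{s=0}^{S-1}\big\|\min\{\Lambda x^s,\ Mx^s+q\}\big\|\le\frac{150\,\kappa\sqrt{\log L}}{p\,\omega\,S}\ \operatorname{dist}(x^0) \tag{2.10}$$

**Proof** Take $\alpha:=1/\log L$ and write $\delta:=\operatorname{dist}(x^0)$. Then

$$L^\alpha<3,\qquad\Theta=5\kappa\sqrt{\log L}\ge5,\qquad h\Lambda\Theta\le1/80$$

Because (2.8) looks one round ahead, we first cut the run. Keep all events before sweep $Kp$ begins, and then let the unfinished tasks end one after another, each using the current memory as $y$. The resulting finite run has rounds $0,\dots,K-1$. By (2.7) it agrees with the original in rounds $0,\dots,K-2$. The proof of Lemma 2.5 applies to it, with $d^i=0$ and $\sigma_i=0$ for $i\ge K$. Bounds on sums which are uniform in $K$ therefore pass to the original run.

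*Case (a).* Let $\Sigma$ and $U$ be the $\beta$-norms of $(\sigma_s)$ and $(\varepsilon_s)$ for the cut run. Each row of $(\theta_{si})$ has sum at most $L$. By Hölder's inequality,

$$\sum_s\Big(\sum_i\theta_{si}\sigma_i\Big)^\beta\le L^\alpha\sum_{s,i}\theta_{si}\sigma_i^\beta\le15\,\Sigma^\beta$$

Thus $U\le15h\Lambda\Sigma$. Lemma 2.4 now gives

$$\Sigma\le\Theta\delta+(\Theta+2)U\le\Theta\delta+\tfrac12\Sigma \tag{2.11}$$

Hence $\Sigma\le2\Theta\delta$, for the original run as well. In particular $r(z^s)\to0$.

Let $\Sigma_a$ be the $\beta$-norm of $(\sigma_s)_{s\ge a}$ in the original run, and let $\ell:=\lceil L\rceil$. Repeating (2.11) from the point $z^a$ and using Theorem 2.2, we obtain for all large $a$

$$\Sigma_a\le\Theta c_1\sigma_a+\tfrac12\Sigma_{a-\ell}$$

So either $\Sigma_a\le\frac34\Sigma_{a-\ell}$ or $\sigma_a\ge\Sigma_a/(3\Theta c_1)$. In the second event

$$\Sigma_{a+1}^\beta\le\big(1-(3\Theta c_1)^{-\beta}\big)\Sigma_a^\beta$$

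In both events $\Sigma_{a+1}\le c_3\Sigma_{a-\ell}$ for a fixed $c_3<1$. Therefore $\sigma_s$ tends to zero geometrically. Also, by Hölder's inequality, $\sum_{s<S}\sigma_s\le L^\alpha\Sigma\le6\Theta\delta$ for $S\le L$.

*Case (b).* By (2.4), $G$ is a contraction with factor $\exp(-h\mu/2)$, so the solution is unique. Divide the rounds of the cut run into consecutive blocks of length $\lceil3/(h\mu)\rceil\le L$, the last possibly shorter. Let $\delta_m$ be $\operatorname{dist}(z^s)$ at the first round of block $m$, let $U_m$ be the sum of $\varepsilon_s$ over that block, and let $U:=\sum_mU_m$. Then $\delta_{m+1}\le\frac13\delta_m+U_m$, so that $\sum_m\delta_m\le\frac32(\delta+U)$.

By Lemma 2.4 and Hölder's inequality, the sum of $\|r(z^s)\|$ over block $m$ is at most $3\Theta(\delta_m+U_m)$. By Lemma 2.5, $U\le5h\Lambda\sum_s\sigma_s$. Consequently

$$\sum_s\sigma_s\le5\Theta\delta+8\Theta U\le5\Theta\delta+\tfrac12\sum_s\sigma_s$$

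Hence $\sum_s\sigma_s\le10\Theta\delta$, for the original run as well.

We now draw the two conclusions.

(i) In both cases $\|z^{s+1}-z^s\|\le\sigma_s$ is summable and $r(z^s)\to0$. So $z^s$ converges to a solution, geometrically in case (a). During stage $s$ the shared vector is within $\sigma_{s-1}+\sigma_s$ of $z^s$.

(ii) Since $h\Lambda\le1$ and $x^s\ge0$,

$$h\big\|\min\{\Lambda x^s,\ Mx^s+q\}\big\|\le\|r(x^s)\|\le\sigma_s+2\sigma_{s-1}$$

Summing and using $\sum_{s<S}\sigma_s\le10\Theta\delta$ gives (2.10). ∎

In case (b), condition (2.9) holds for all small $\omega$, and no bound on the duration of a task is assumed.

Note also that the first $k$ sweeps of any run on $p$ processors can be continued so as to satisfy (2.2b). Take $M$ symmetric positive semidefinite and the largest $\omega$ allowed in case (a). Then (2.10) shows that $k$ unsynchronized sweeps reach a residual of order

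$$p\,\Lambda\operatorname{dist}(x^0)\,\frac{\log(4+k/p)}{k}$$

whatever the speeds of the processors.

## 3. Sharpness of the Relaxation Factor Interval

We construct a matrix with $N$ slow modes that decay on well separated time scales. A displacement of one component is shared among all of them. A slow processor, by reading part of one dense row early and the rest late, can turn the decay of any one mode into a new displacement of that component. A recursive schedule makes these displacements grow.

Fix $p\ge2$ and $0<\omega\le1/(p-1)$, and put

$$\eta:=(p-1)\omega,\qquad\tau:=\lceil1/\omega\rceil$$

Then $1\le\omega\tau\le2$ and $p-1\le\tau$. Let $N$ be the least power of 4 with $\sqrt N\ge613/\eta$.

Take the $4\times4$ matrix with diagonal entries $-\frac12$ and other entries $\frac12$. Its Kronecker power of order $N$ is orthogonal, with entries $\pm N^{-1/2}$ and row sums 1. Number the components of $R^{N+1}$ from 0 to $N$, and let $H_1,\dots,H_N$ be the rows of this power, each preceded by a zero. Put $H_0:=(1,0,\dots,0)$ and $f:=N^{-1/2}(0,1,\dots,1)$. Then $fH_i=N^{-1/2}$ for $i\ge1$.

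A rotation through $45^\circ$ in the plane of $H_0$ and $f$ carries $H_0,\dots,H_N$ to the orthonormal vectors

$$w^0:=\frac{H_0-f}{\sqrt2},\qquad w^i:=H_i+\frac1{\sqrt N}\Big(\frac{H_0+f}{\sqrt2}-f\Big),\quad i=1,\dots,N$$

Their zeroth components are $w_0^0=1/\sqrt2$ and $w_0^i=1/\sqrt{2N}$. With $\lambda_0:=\frac12$ and $\lambda_i:=64^{-i}/N$ for $i\ge1$, define

$$C:=I-\sum_{i=0}^N\lambda_i\,w^i(w^i)^T,\qquad M:=\begin{pmatrix}I&-C\\-C&I\end{pmatrix} \tag{3.1}$$

The matrix $M$ is symmetric with unit diagonal, and its eigenvalues are the numbers $\lambda_i$ and $2-\lambda_i$. Moreover $\|\,|M|\,\|\le2+\sum_i\lambda_i\le3$.

**3.1 Lemma** For $1\le j\le N$ let $S_j:=\{0\}\cup\{l:H_{jl}>0\}$. Then, for $0\le i\le N$,

$$c_{ji}:=\sum_{l\in S_j}C_{0l}\,w_l^i\ \ge\ \tfrac13w_0^i+\tfrac18I_{ij}$$

**Proof** Row $C_0$ is within distance $\lambda_1$ of $\frac34H_0+\frac14f$. Its restriction to $S_j$ is therefore within $\lambda_1$ of $\frac34H_0+\frac18(f+H_j)$. The scalar products of the last vector with $w^0$, and with $w^i$ for $i\ge1$, are respectively

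$$\Big(\frac58-\frac1{8\sqrt N}\Big)w_0^0\qquad\text{and}\qquad\frac78w_0^i+\frac18I_{ij}-\frac{1-1/\sqrt2}{8N}$$

Each exceeds the asserted bound by more than $\lambda_1=1/(64N)$. ∎

Let $\bar x$ be the vector of ones and $q:=-M\bar x$, so that $\bar x$ solves (1.1). Write the error as $x-\bar x=(v,u)$ in accordance with (3.1). Each sweep takes the components of $v$ first and then those of $u$, with $u_0$ last. For the present we omit the plus function from (2.1); we shall arrange later that it never acts.

A *plain sweep* is one performed sequentially. It acts separately on each *mode* $(a_i,b_i):=(w^iu,\ w^iv)$. Dropping the subscript and writing $\nu:=1-\lambda$, its action consists of the two successive steps

$$b\leftarrow b-\omega(b-\nu a),\qquad a\leftarrow a-\omega(a-\nu b) \tag{3.2}$$

**3.2 Lemma** Let $0<\lambda\le\frac12$, and define

$$P:=\{(a,b):0\le\nu b\le a\},\qquad P^*:=\{(a,b)\in P:\nu a\le b\}$$

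(i) Each step of (3.2) preserves $P$ and $P^*$. On $P$, a plain sweep multiplies $a+(1-\omega)b$ by at least $1-2\omega\lambda$.

(ii) Every point of $P$ is in $P^*$ after $(\lceil\log(1/\lambda)\rceil+2)\tau$ plain sweeps.

(iii) Let $T\ge16\tau$ plain sweeps carry $(a,b)\in P^*$ to $(a',b')$. Then $b-b'\ge3(a'-\nu b')\ge0$. If also $T\ge\tau/\lambda$, then $b-b'\ge(a+b)/9$.

**Proof** (i) Put $\gamma:=a-\nu b$ and $\hat\gamma:=b-\nu a$. The two steps act as

$$(\gamma,\hat\gamma)\mapsto\big(\gamma+\omega\nu\hat\gamma,\ (1-\omega)\hat\gamma\big),\qquad(\gamma,\hat\gamma)\mapsto\big((1-\omega)\gamma,\ \hat\gamma+\omega\nu\gamma\big)$$

On $P$ the first step also keeps $b$ in $[0,a/\nu]$. The invariance of both sets follows. If one sweep yields $(a',b')$, then

$$a'+(1-\omega)b'=(1-\omega)a+(1-\omega\lambda)b'\ge(1-\omega\lambda)\big((1-\omega)a+b'\big)\ge(1-\omega\lambda)^2\big(a+(1-\omega)b\big)$$

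(ii) Suppose the point stays outside $P^*$, so that $a>0$ and $t:=b/a<\nu$. The first step multiplies $\nu-t$ by $1-\omega$, and the second multiplies $t$ by at least $1+\omega\lambda$. After $\lceil\log(1/\lambda)\rceil\tau$ sweeps we have $t\ge\nu-\lambda\nu=\nu^2$. After $2\tau$ more, $t\ge\nu^2(1+2\lambda)\ge\nu$, a contradiction.

(iii) Put $s:=a+b$, $s':=a'+b'$ and $\Delta:=s-s'$. On $P^*$ the numbers $\gamma$ and $\hat\gamma$ are nonnegative with sum $\lambda s$. So $|a-b|\le\lambda s$, and a sweep lowers $s$ by at least $\omega\lambda s$. Hence $\Delta\ge16\lambda s'$, and

$$2(b-b')\ge(1-\lambda)s-(1+\lambda)s'=(1-\lambda)\Delta-2\lambda s'\ge\tfrac38\Delta$$

Thus $b-b'\ge3\lambda s'\ge3(a'-\nu b')$. If $T\ge\tau/\lambda$, then $\Delta\ge0.6s$, which gives $b-b'\ge s/9$. ∎

**3.3 Nonconvergence Theorem** There is an absolute constant $c_0$ with the following property. Let $p\ge2$ and $0<\eta=(p-1)\omega\le1$. Then there are a problem (1.1) and a run of Algorithm 2.1 on $p$ processors such that

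(i) $M$ is symmetric positive definite with unit diagonal, $\|\,|M|\,\|\le3$, and condition number at most $\exp(c_0/\eta^2)$.

(ii) The processors are synchronized after at most $p\exp(c_0/\eta^2)$ sweeps.

(iii) The shared vector does not converge.

**Proof** We use the problem constructed above. Since $N=O(\eta^{-2})$ and the condition number is at most $2N64^N$, (i) holds.

Call an increase of $u_0$ by $\theta\ge0$ a *kick* of size $\theta$. It adds $\theta w_0^i$ to each $a_i$, so it keeps all modes in $P$. Suppose that all modes are in $P$ and that no task is unfinished. For $1\le j\le N$, *move $j$* consists of the following steps.

1. Processor 1 performs $6N\tau$ sweeps, except that in each of the first $p-1$ of them the task for $u_0$ goes to a different one of the other processors.
2. The other processors read $v_l$ for $l\in S_j$.
3. Processor 1 performs $\tau/\lambda_j$ plain sweeps.
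4. The other processors all read the remaining components, and then they write.

We synchronize after each move. A move has at most $2N64^N\tau$ sweeps, and $\tau\le2p/\eta$, so (ii) will hold.

*The effect of one move.* A sweep that lacks its last write is the same as a plain sweep followed by the addition to $u_0$ of

$$\omega(u_0-C_0v)=\omega\sum_iw_0^i(a_i-\nu_ib_i)$$

evaluated between the two steps of (3.2). This is nonnegative by Lemma 3.2(i), so it is a kick. At least $(6N-1)\tau$ plain sweeps follow in step 1, and $\log(1/\lambda_N)+3\le6N-1$. By Lemma 3.2(ii), all modes are in $P^*$ at step 2.

Let unprimed quantities refer to step 2 and primed ones to the end of step 3. Each write in step 4 adds to $u_0$ the product of $\omega$ and

$$\sum_{l\in S_j}C_{0l}(v_l-v_l')-(u_0'-C_0v')=\sum_{i=0}^N\Big(c_{ji}(b_i-b_i')-w_0^i(a_i'-\nu_ib_i')\Big)$$

By Lemmas 3.1 and 3.2(iii), this is at least $\frac18(b_j-b_j')\ge(a_j+b_j)/72$. Thus move $j$ ends with a kick of size at least

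$$\eta\,(a_j+b_j)/72 \tag{3.3}$$

and leaves all modes in $P$.

*A recursive schedule.* Let $W_0$ be the empty sequence of moves. Let $W_j$ consist of $W_{j-1}$, then move $j$, then $W_{j-1}$ again. By induction, $W_j$ has at most $2N64^j\tau$ sweeps. Define

$$B_0:=\frac{\eta}{204\sqrt N},\qquad B_j:=B_{j-1}(1+B_{j-1})$$

We claim that if $W_j$ is begun immediately after a kick of size $\theta$ applied to modes in $P$, then that kick and the kicks within $W_j$ total at least $\theta B_j/B_0$.

This is clear for $j=0$. Assume it for $j-1$. From the start of $W_j$ to step 2 of move $j$ there are at most

$$2N64^{j-1}\tau+6N\tau\le\tau/(8\lambda_j)$$

sweeps. By Lemma 3.2(i), the quantity $a_j+(1-\omega)b_j$ retains at least the fraction $1-\omega\tau/4\ge\frac12$ of everything added to it in that time. So at step 2

$$a_j+b_j\ge\frac{\theta B_{j-1}}{2B_0\sqrt{2N}}$$

By (3.3), and since $144\sqrt2<204$,

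$$\text{move } j \text{ ends with a kick of size at least } B_{j-1}\theta \tag{3.4}$$

Applying the induction hypothesis to this kick and the second copy of $W_{j-1}$ gives a total of at least $\theta(B_{j-1}+B_{j-1}^2)/B_0$. The claim is proved.

Next, $B_{N-1}\ge2$. Otherwise we would have, for $1\le j\le N-1$,

$$\frac1{B_j}=\frac1{B_{j-1}}-\frac1{1+B_{j-1}}\le\frac1{B_{j-1}}-\frac13$$

This gives $N-1<612\sqrt N/\eta$, contrary to the choice of $N$. Call $W_{N-1}$ followed by move $N$ a *cycle*. By (3.4), a cycle begun immediately after a kick ends with a kick at least twice as large.

*The plus function.* Measure errors in the norm $(xMx)^{1/2}$. Each write of a plain sweep lowers the square of this norm by $\omega(2-\omega)(M_jx+q_j)^2$. These decrements all vanish only at $\bar x$, so by compactness a plain sweep contracts the error by a fixed factor less than 1.

A cycle is a fixed finite sequence of linear operations. All errors within it are therefore at most $\Gamma$ times the initial error, for some $\Gamma\ge1$. Choose $\delta>0$ so that every error of norm at most $\Gamma\delta$ has all its components in $(-1,1)$.

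Let $x^0$ be $\bar x$ plus a positive kick of norm at most $\delta$. Perform a cycle if the current error is at most $\delta$, and a plain sweep otherwise, and repeat this rule. All errors stay at most $\Gamma\delta$. The plus function never acts, and we have a true run of Algorithm 2.1.

The quantity $a_N+(1-\omega)b_N$ stays positive, so by (3.3) every cycle ends with a positive kick. If only cycles occurred from some time on, these kicks would double indefinitely, which is impossible. Hence infinitely many plain sweeps start from an error greater than $\delta$. Each of them moves the shared vector by at least a fixed distance, which proves (iii). ∎

To combine the two theorems, let $2\le p\le k\le\infty$, with $p$ finite, and let $1\le\chi\le\infty$. Consider all solvable problems (1.1), of any order, with $M$ symmetric positive semidefinite, unit diagonal, $\|\,|M|\,\|\le3$, and condition number at most $\chi$. Consider all runs of Algorithm 2.1 on $p$ processors synchronized after at most $k$ sweeps. Here $k=\infty$ requires no synchronization, and $\chi=\infty$ admits singular matrices. Let $\omega^*(p,k,\chi)$ be the supremum of the numbers $\bar\omega\in[0,1]$ such that all these runs converge to a solution whenever $0<\omega\le\bar\omega$.

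**3.4 Corollary** With $Q:=\min\{k/p,\ \chi\}$, there are absolute constants $c',c''>0$ such that

$$\frac{c'}{p\sqrt{\log 2Q}}\ \le\ \omega^*(p,k,\chi)\ \le\ \frac{c''}{p\sqrt{\log 2Q}}$$

In particular $\omega^*(p,\infty,\infty)=0$.

**Proof** For the lower bound we may take $Q$ finite. Apply Theorem 2.6 with $\kappa=1$ and $\Lambda=3$. If $Q=k/p$, use case (a). If $Q=\chi$, use case (b) with $\mu=1/\chi$, noting that for $h\le\frac14$

$$h^2\log(4+3\chi/h)\le h^2\log2\chi+h^2\log(2/h)$$

In either case (2.9) holds for all $h\le c'/\sqrt{\log2Q}$ if $c'$ is small enough.

For the upper bound, suppose first that $c_0\le\log Q<\infty$. Theorem 3.3 with $\eta^2=c_0/\log Q$ gives $\omega^*\le\eta/(p-1)\le2\eta/p$. If $Q=\infty$, every $\eta\in(0,1]$ is available.

If $\log Q<c_0$, take $n=1$, $M=1$, $q=-1$, $x^0=\frac12$ and $\omega=2/p$. Let the processors take $p$ consecutive sweeps, read together, write, and synchronize. Each repetition reverses the sign of the error, so $\omega^*\le2/p$. ∎

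We draw the following conclusions.

(a) For the problems of Corollary 3.4 with $\chi=\infty$ and small $p\omega$, the largest safe number of sweeps between synchronizations has $\log(k/p)$ of exact order $1/(p\omega)^2$.

(b) Every positive definite problem, symmetric or not, can be solved by Algorithm 2.1 on $p$ processors with no synchronization and a constant relaxation factor independent of the delays. No single factor serves all such problems, even the normalized symmetric ones on two processors.

(c) These are worst-case results with unoptimized constants, and (2.9) calls for underrelaxation. They do not account for the success of $\omega=0.9$ on the random problems of [6], and we make no claim that the dependence on $\kappa$ is best possible.
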